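# Smoothness Determines the Price of Oracle Efficiency in Combinatorial Pure Exploration with Continuous and Separable Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

Huang, Ok, Li and Chen solved Combinatorial Pure Exploration with Continuous and Separable rewards (CPE-CS) using $\tilde O(\mathbf H_\Lambda)$ samples, where $\mathbf H_\Lambda$ is the consistent optimality hardness. They asked for an algorithm that is efficient on all instances. We show that no efficient algorithm can keep their guarantee, and we determine how much is lost. For $m$ arms, optimality radius $\Lambda$, regular rewards of smoothness $\alpha\in[1,2]$, and $Q$ calls to the maximization oracle ($Q$ above a polynomial threshold), the optimal sample complexity is

$$\tilde\Theta\left(\frac{m}{\Lambda^2}\Big(1+\frac{m\Lambda^{2\alpha-2}}{\log Q}\Big)^{2/\alpha}\right).$$

For merely continuous rewards the loss is unbounded. These lower bounds use three values per decision coordinate. With two values, we attain the original guarantee for every continuous reward, using $O(m)$ oracle calls per round.

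## 1 Introduction

In a pure exploration bandit problem, a player samples arms with unknown distributions until she can name the best decision with high confidence. In combinatorial versions there are too many decisions to list, so she reaches them through an oracle that solves the offline problem. For linear rewards on subsets of arms (CPE-L), the CLUCB algorithm [2] needs two oracle calls per round.

Huang et al. [1] extended the model to CPE-CS. Their COCI algorithm takes $O(\mathbf H_\Lambda\log(\mathbf H_\Lambda/\delta))$ samples, however non-linear the reward is. But COCI must decide which coordinates of the optimal decision vary over a box of parameters, and they implement this test efficiently only under a bi-monotonicity assumption. They leave open whether COCI and CLUCB can be unified into an algorithm that is efficient for all of CPE-CS.

In this paper, we answer that question. The answer depends on the smoothness of the reward, which plays no role in the bound for COCI. The table gives the optimal number of samples with polynomially many oracle calls, for constant optimality radii and up to logarithms. COCI takes $\tilde O(m)$ samples in every row.

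| Values per coordinate | Dependence of the reward on the parameters | Samples |
|---|---|---|
| two | continuous | $m$ |
| any number | affine | $m$ |
| three or more | regular with $\alpha=2$, even quadratic | $m^2$ |
| three or more | regular with $1<\alpha<2$ | $m^{1+2/\alpha}$ |
| three or more | regular with $\alpha=1$ (bounded slopes) | $m^3$ |
| three or more | continuous | unbounded |

Our contributions are: (a) a lower bound that trades samples against oracle calls at every smoothness level; (b) algorithms that match it up to logarithmic factors, including a lossless efficient version of COCI for binary decisions; and (c) an NP-hardness result, which shows that the negative answer persists when the decision class is given explicitly.

**Related Work.** Efficient algorithms with refined guarantees are known for linear rewards on binary decisions [3, 4, 5, 6]. Among them, Cao and Krishnamurthy [4] use normalized gaps closely related to the radii of [1]. Tzeng et al. [6] attain asymptotic optimality in polynomial time with semi-bandit feedback. Wang and Zhu [7] stop when the oracle is unanimous on randomly perturbed estimates, and Nakamura and Sugiyama [8] extend this to real-valued decisions. Our second algorithm uses a stopping rule of that kind. Du et al. [9] treat non-linear rewards on subsets, using oracles that can exclude decisions. Brukhim et al. [10] prove computational hardness for general bandit function classes. We know of no earlier lower bound that relates the cost of oracle efficiency in CPE to smoothness.

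The ideas of hiding a random point from an optimization oracle, and of searching for it with blocks of signs or random signs, come from work on diameters of convex bodies [11, 12]. They concern linear objectives, which cause no loss in the table above. Our hidden decision is instead weakly correlated with the unknown parameters, and a non-linear penalty limits what each learned parameter is worth. Testing optimality over a parameter box is known to be hard in interval optimization [13, 14]. That alone gives no sample lower bound, since a learner need not perform such a test.

## 2 Problem Definition

We use the model of [1]. Arm $i\in[m]$ has an unknown distribution on $[0,1]$, whose mean or variance is the parameter $\theta_i^*$. The decision class is $\mathcal Y\subseteq A_1\times\dots\times A_m$, with each $A_i\subset\mathbb R$ finite. The reward

$$r(\theta;y)=\sum_{i=1}^m r_i(\theta_i,y_i)$$

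is continuous in $\theta\in[0,1]^m$ and has a unique maximizer $y^*\in\mathcal Y$ at $\theta^*$.

The oracle $\phi(\theta)$ returns a maximizer over $\mathcal Y$, breaking ties by a fixed order on decisions. Hence, for $y'\ne y$ and $D=r(\cdot;y')-r(\cdot;y)$,

$$\phi(u)=y'\ \text{ and }\ D(u')\ge D(u)\quad\Longrightarrow\quad\phi(u')\ne y.\tag{1}$$

The consistent optimality radii, which we cap at 1, and the hardness are

$$\Lambda_i=\min\Big\{1,\inf_{\theta:\,\phi_i(\theta)\ne y_i^*}\|\theta-\theta^*\|_\infty\Big\},\qquad \mathbf H_\Lambda=\sum_i\Lambda_i^{-2}.$$

An instance is *$\Lambda$-stable* if $\min\{\Lambda_i,\theta_i^*,1-\theta_i^*\}\ge\Lambda$ for all $i$. In that case $\mathbf H_\Lambda\le m/\Lambda^2$.

**Definition 1.** An *oracle algorithm* knows the sets $A_i$ and the reward $r$. It may play arms adaptively, randomize and compute without limit, but it accesses $\mathcal Y$ only through $\phi$. It is *$\delta$-correct* for $r$ if, on every instance with reward $r$, it outputs a wrong decision with probability at most $\delta$.

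COCI is an oracle algorithm once the number of calls is unrestricted.

**Definition 2.** Let $\alpha\in[1,2]$ and $\kappa\ge1$. A reward is *$(\alpha,\kappa)$-regular* if every difference $r_i(\cdot,a)-r_i(\cdot,a')$ can be written as $cg+c'$, where $c,c'\in\mathbb R$ and $g$ is differentiable with

$$1\le g'(u)\le\kappa,\qquad |g'(u)-g'(v)|\le\kappa|u-v|^{\alpha-1}\quad(u\ne v).$$

For $\alpha=1$, the second condition follows from the first. Rewards that are affine in $\theta$ are regular with $\kappa=1$.

The sample mean and the unbiased sample variance need $\tau=1$ and $\tau=2$ samples, respectively. Both lie in $[0,1]$, and both change by at most $1/n$ when one of $n$ samples changes. By the Efron–Stein and McDiarmid inequalities, each has variance at most $1/n$ and errs by more than $h$ with probability at most $2e^{-2nh^2}$.

**Fact 1** ([1], Appendix A.2). Play each arm $\tau$ times and then follow any sampling rule. After $t$ samples, let arm $i$ have $T_i$ plays and estimate $\hat\theta_i$, and put $\mathrm{rad}_i=\sqrt{\ln(4t^3/(\tau\delta))/(2T_i)}$. With probability at least $1-\delta$, we have $|\hat\theta_i-\theta_i^*|\le\mathrm{rad}_i$ for all $i$ and all $t\ge\tau m$.

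We call this event $\mathcal E$.

## 3 Lower Bounds for CPE-CS

In this section, we state the main lower bound and prove its key lemma. The remaining proofs are in Appendix A.

**Theorem 1.** For every $\kappa>1$ there is $c>0$ with the following property. Let $\alpha\in[1,2]$, $m\ge2$, $0<\Lambda\le1/16$ and $Q\ge1$. There is an $(\alpha,\kappa)$-regular reward, with $A_i=\{-1,0,1\}$, such that every $0.1$-correct oracle algorithm has a $\Lambda$-stable Bernoulli instance on which, with probability at least $1/2$, it does not finish within $Q$ calls and

$$c\,\frac m{\Lambda^2}\Big(1+\frac{m\Lambda^{2\alpha-2}}{\ln(10Q)}\Big)^{2/\alpha}$$

samples. For $\alpha=2$, the reward is a quadratic polynomial in $\theta$.

Thus any fixed departure from constant slopes already costs a polynomial factor, and smoothness beyond $\alpha=2$ does not remove it. Without regularity, no bound in terms of $m$ and $\mathbf H_\Lambda$ is possible.

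**Corollary 1.** There is $c>0$ such that, for all large $m$ and every $N$, some continuous separable reward with $A_i=\{-1,0,1\}$ has the following property. Every $0.1$-correct oracle algorithm has an instance with $\mathbf H_\Lambda\le81m$ on which, with probability at least $1/2$, it does not finish within $e^{cm}$ calls and $N$ samples.

### 3.1 The Hard Instances

Put $n=m-1$, $b=2\Lambda$ and $\gamma=\min\{1,\kappa-1\}/6$. For a scale $w\in(0,b]$ to be chosen, define

$$\psi(x)=\gamma\big((x^2+w^2)^{\alpha/2}-w^\alpha\big)$$

and

$$\varepsilon=\frac w{12},\qquad \rho=\frac{\gamma w^{\alpha-1}}6,\qquad \lambda=\frac{\gamma b^{\alpha-2}}3,\qquad \eta=\frac{n\rho\varepsilon}4,\qquad c_0=b-\psi(b).$$

Writing $x_i=\theta_i-1/2$, the reward is

$$r(\theta;y)=\sum_{i=1}^n\Big(y_ix_i-y_i^2\big(\psi(x_i)+c_0\big)\Big)+(nc_0-\eta)\,y_m.\tag{2}$$

**Lemma 1.** The reward (2) is $(\alpha,\kappa)$-regular, and $|\psi'|\le1/3$ on $[-1,1]$. Moreover,

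$$\psi(\varepsilon)\le\frac{\rho\varepsilon}2,\qquad\text{and}\qquad\psi(x)\ge\frac{\lambda x^2}2+\rho\,(|x|-w)_+\quad\text{for }|x|\le b.$$

We compare two kinds of decision class:

$$\mathcal Y_0=\{-1,0,1\}^n\times\{0\},\qquad \mathcal Y_z=\mathcal Y_0\cup\{(z,1)\}\quad\text{for }z\in\{\pm1\}^n.$$

For $s\in\{\pm1\}^n$, let $\theta^s$ describe Bernoulli arms with means $1/2+\varepsilon s_i$ for $i\le n$, and mean $1/2$ for arm $m$.

The class $\mathcal Y_0$ consists of $n$ separate threshold problems. Since $u-\psi(u)$ is strictly increasing, the best value of $y_i$ is $0$ when $|x_i|<b$, and is the sign of $x_i$ when $|x_i|>b$. So $(\mathcal Y_0,\theta^s)$ has optimum $0$, with $\Lambda_i=b-\varepsilon$ for $i\le n$ and $\Lambda_m=1$. In particular, it is $\Lambda$-stable.

Before it outputs $0$, the learner must rule out an extra decision $(z,1)$ with $z$ slightly correlated with $s$. Learning one sign $s_i$ takes about $\varepsilon^{-2}$ samples. Because of the penalty $\psi$, that knowledge improves a query by at most $\rho w$, however far the coordinate is pushed. The learner therefore has to learn a constant fraction of all the signs.

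**Lemma 2.** Suppose that $Q\ge1$ and

$$L:=\frac{\lambda\eta}2=\frac{\gamma^2n\,b^{\alpha-2}w^\alpha}{1728}\ \ge\ \ln(10Q).$$

There is an absolute constant $c_1>0$ such that every $0.1$-correct oracle algorithm, on some instance $(\mathcal Y_0,\theta^s)$, finishes within $Q$ calls and $N=c_1n/\varepsilon^2$ samples with probability at most $1/2$.

*Proof.* Abort the algorithm when it is about to exceed either budget. Draw independent pairs $(s_i,z_i)$ of uniform signs with $\mathbb E[s_iz_i]=\rho$. Run the algorithm on $(\mathcal Y_0,\theta^s)$ and on $(\mathcal Y_z,\theta^s)$ with the same coins and samples. Call the first of these the *base run*.

*Step 1: the advantage of the extra decision.* Define

$$\Gamma_z(\theta)=r(\theta;(z,1))-\max_{y\in\mathcal Y_0}r(\theta;y)=\sum_{i\le n}\Big[z_ix_i-\psi(x_i)-\big(|x_i|-\psi(x_i)-c_0\big)_+\Big]-\eta.$$

Let $\bar x_i$ be $x_i$ clipped to $[-b,b]$. If $|x_i|\le b$, the bracket equals $z_i\bar x_i-\psi(\bar x_i)$. Otherwise it equals $z_ix_i-|x_i|+b-\psi(b)$, which is at most $z_i\bar x_i-\psi(\bar x_i)$. Hence

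$$\Gamma_z(\theta)\le\sum_{i\le n}\big(z_i\bar x_i-\psi(\bar x_i)\big)-\eta,\tag{3}$$

with equality at $\theta^s$. If $\Gamma_z<0$ at every query of the base run, the two runs coincide.

*Step 2: the extra decision is usually optimal.* By Lemma 1,

$$\Gamma_z(\theta^s)\ge\varepsilon\Big(\sum_is_iz_i-\frac{3n\rho}4\Big).$$

Since $w\le b$, we have $n\rho^2/32=\gamma^2nw^{2\alpha-2}/1152\ge L$. Hoeffding's inequality gives

$$\Pr[\Gamma_z(\theta^s)\le0]\le e^{-n\rho^2/32}\le0.1.$$

*Step 3: the samples expose few signs.* Put $p=1/2000$, $M=\lfloor p^2/(8\varepsilon^2)\rfloor$ and $c_1=p^2/1600$. Let $\mu_\pm$ be the law of $M$ samples with mean $1/2\pm\varepsilon$. The divergence per sample is $2\varepsilon\ln\frac{1+2\varepsilon}{1-2\varepsilon}\le16\varepsilon^2$. By Pinsker's inequality, $\mu_+$ and $\mu_-$ are within total variation $p$. We can therefore write

$$\mu_\pm=(1-p)\mu_0+p\mu'_\pm$$

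for some laws $\mu_0,\mu'_+,\mu'_-$.

Mark each arm $i\le n$ independently with probability $p$. For a marked arm, expose $s_i$ at once and draw its first $M$ samples from $\mu'_{s_i}$. For an unmarked arm, draw them from $\mu_0$, and expose $s_i$ only if the base run asks for sample $M+1$. Later samples are drawn independently with the true mean. This gives the samples their correct law.

Let $S$ be the final set of exposed arms. At most $N/(M+1)\le n/200$ unmarked arms are exposed. By Markov's inequality, more than $n/200$ arms are marked with probability at most $0.1$. So $\Pr[|S|>n/100]\le0.1$.

*Step 4: the queries miss the extra decision.* Condition on the marks, the exposed signs and the entire base run. The oracle of $\mathcal Y_0$ is fixed, so each step of this run was generated from signs already exposed and from randomness independent of $(s,z)$. The unexposed signs thus remain independent and uniform. Consequently, the $z_i$ are conditionally independent, with mean $\rho s_i$ for $i\in S$ and mean $0$ otherwise.

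All queries are now fixed. For any one of them, (3), Hoeffding's lemma and Lemma 1 give

$$\frac1\lambda\ln\mathbb E\,e^{\lambda\Gamma_z(\theta)}\le\sum_{i\in S}\rho|\bar x_i|+\sum_{i\le n}\Big(\frac{\lambda\bar x_i^2}2-\psi(\bar x_i)\Big)-\eta\le|S|\rho w-\eta.$$

Since $\eta=n\rho w/48$, the right side is at most $-\eta/2$ when $|S|\le n/100$. In that case, some query has $\Gamma_z\ge0$ with conditional probability at most $Qe^{-L}\le0.1$.

*Step 5: conclusion.* Outside events of total probability at most $0.3$, the runs coincide and $(z,1)$ is the unique optimum of the second instance. Output $0$ is then an error on that instance. Hence the base run outputs $0$ with probability at most $0.4$. It outputs any other decision with probability at most $0.1$. Averaging over $s$ proves the lemma. ∎

The extra samples are spent entirely on knowing when to stop. The guess $\phi(\hat\theta)$ is already correct with high probability after $O(m\Lambda^{-2}\log m)$ uniform samples.

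### 3.2 Explicit Decision Classes

Revealing the decision class does not rescue the general problem.

**Theorem 2.** There is an explicitly described family of CPE-CS problems, with $A_i=\{-1,0,1\}$ and a polynomial-time oracle, for which the following holds unless $\mathrm{NP}\subseteq\mathrm{BPP}$. No $0.1$-correct algorithm, even given the description, finishes on every instance with probability at least $0.9$ in time polynomial in the description length and $\mathbf H_\Lambda$.

## 4 Matching Upper Bounds

In this section, we give two algorithms. The first adapts to the individual radii, and the second exploits smoothness. Proofs not given here are in Appendix B.

### 4.1 COCI without the Candidate Set

COCI finds all arms whose decision coordinate varies over the confidence box, and plays the least explored one. We show that a locally least explored arm is enough, and that it can be found by a local search.

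Fix an inflation factor $K\ge1$. Let $I_i$ and $J_i$ consist of the points of $[0,1]$ within $\mathrm{rad}_i$ and within $K\,\mathrm{rad}_i$ of $\hat\theta_i$, respectively. Put $J=\prod_iJ_i$.

**Definition 3.** A *$K$-probe* takes $\theta\in J$ and $B\subseteq[m]$, and does one of two things.

- It returns a *witness*: a point $\theta'\in J$ that equals $\theta$ outside $B$ and has $\phi(\theta')\ne\phi(\theta)$.
- It *passes*. This is allowed only if $\phi(u_B,\theta_{-B})=\phi(\theta)$ for every $u_B\in\prod_{i\in B}I_i$.

**Algorithm 1.** Play each arm $\tau$ times. Then, in each round:

1. If some arm has $K\,\mathrm{rad}_j>1/2$, play it and end the round.
2. Probe $(\hat\theta,[m])$. If the probe passes, output $\phi(\hat\theta)$. Otherwise let $\theta=\hat\theta$, and let $\theta'$ be the witness.
3. Let $j$ have the largest confidence radius among the arms with $\phi_j(\theta)\ne\phi_j(\theta')$. Put $B=\{i:\mathrm{rad}_i>\mathrm{rad}_j\}$.
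4. Probe $(\theta,B)$ and $(\theta',B)$. If both pass, play $j$ and end the round. Otherwise replace $(\theta,\theta')$ by a probed point and its witness, and return to step 3.

**Lemma 3.** Each round uses at most $2m+1$ probes. On $\mathcal E$, the output is correct, and an arm $j$ is played only if $\Lambda_j\le2K\,\mathrm{rad}_j$.

*Proof.* Suppose two points agree outside $B$ and have different oracle outputs. These outputs must differ inside $B$. Otherwise, by separability, their reward difference would be the same at both points, contradicting (1). So each return to step 3 strictly increases $\mathrm{rad}_j$, which bounds the number of probes.

Now assume $\mathcal E$. A pass in step 2 gives $\phi(\hat\theta)=\phi(\theta^*)$. An arm played in step 1 has $\Lambda_j\le1<2K\,\mathrm{rad}_j$.

If $j$ is played in step 4, the two passes give

$$\phi(\theta_B^*,\theta_{-B})=\phi(\theta),\qquad\phi(\theta_B^*,\theta'_{-B})=\phi(\theta').$$

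These outputs differ in coordinate $j$, so one of them differs there from $y^*$. Both arguments lie within $(K+1)\,\mathrm{rad}_j$ of $\theta^*$ in the infinity norm. Hence $\Lambda_j\le2K\,\mathrm{rad}_j$. ∎

**Theorem 3.** With suitable probes, Algorithm 1 returns $y^*$ within the following budgets, with probability at least $1-\delta$.

(a) If $|A_i|\le2$ for all $i$, it uses $O(\mathbf H_\Lambda\log(\mathbf H_\Lambda/\delta))$ samples and $O(m)$ calls per round, for any continuous separable reward.

(b) If the reward is $(1,\kappa)$-regular and $\ell\in[m]$, it uses

$$O\Big(\Big(\frac{\kappa m}{\ell}\Big)^2\mathbf H_\Lambda\log\frac{\kappa\mathbf H_\Lambda}{\delta}\Big)$$

samples and $O(m^22^\ell)$ calls per round.

For fixed $\kappa$ and $\ell\ge\log(\mathbf H_\Lambda/\delta)$, the total number of calls in (b) satisfies $\log Q=O(\ell)$. Together with Theorem 1, this shows that the worst-case overhead over $\mathbf H_\Lambda$ for $\alpha=1$ is $\tilde\Theta((1+m/\log Q)^2)$.

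### 4.2 Smooth Rewards

For smooth rewards, the first-order errors of independent estimates mostly cancel. A confidence box ignores this, so we test fresh estimates instead. Fix an integer $\ell\ge1$.

**Algorithm 2.** In phase $t=1,2,\dots$, set

$$h=2^{-t},\qquad q=\max\{1,\lfloor(6\kappa h^{\alpha-1})^{-2}\rfloor\},\qquad k=\lceil m/(q\ell)\rceil,$$

$$R_t=\Big\lceil16\ln\frac{4t^2}\delta\Big\rceil,\qquad n_t=\Big\lceil\frac{(192\kappa)^2k^{2/\alpha}}{h^2}\ln\frac{8m(R_t+1)t^2}\delta\Big\rceil.$$

Partition the arms into $k$ *blocks*, each made of at most $\ell$ *groups* of at most $q$ arms. A *fresh estimate* uses $n_t$ new samples of every arm.

1. Let $\hat y$ be the oracle's output at a fresh estimate.
2. Perform $R_t$ trials. In each, draw a fresh estimate $Z$ and independent uniform signs $\xi_i$. For every block $P$ and every choice of signs $\zeta_G$ for its groups, form the test point
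$$Z+h\sum_{G\subseteq P}\zeta_G\sum_{i\in G}\xi_ie_i.$$
The trial passes if all test points lie in $[0,1]^m$ and the oracle returns $\hat y$ at each.
3. If all trials pass, output $\hat y$.

**Theorem 4.** Algorithm 2 is $\delta$-correct for every $(\alpha,\kappa)$-regular reward. On a $\Lambda$-stable instance, with probability at least $1-\delta$, it returns $y^*$ using $O(m2^\ell\log^2\frac1{\Lambda\delta})$ calls and

$$O_\kappa\left(\frac m{\Lambda^2}\Big(1+\frac{m\Lambda^{2\alpha-2}}\ell\Big)^{2/\alpha}\log^3\frac m{\Lambda\delta}\right)$$

samples. For affine rewards one may instead take $q=m$ and $\ell=1$, and the sample bound becomes $O(m\Lambda^{-2}\log^3\frac m{\Lambda\delta})$.

The algorithm does not need to know $\Lambda$. Take $\delta=0.1$ and $\ell=\lfloor\frac12\log_2Q\rfloor$. Then Theorem 4 matches Theorem 1 up to logarithmic factors whenever $Q\ge Cm^2\log^4(1/\Lambda)$, for an absolute constant $C$. This proves the formula in the abstract.

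## 5 Applications

CPE-L has binary decisions. Theorem 3(a) therefore gives it the full guarantee of COCI under arbitrary combinatorial constraints, using only the plain oracle.

The two applications in [1], water resource planning and partitioned opinion sampling, are non-linear in the decision but affine in the parameters. On $\Lambda$-stable instances, Theorem 4 solves both with $\tilde O(m/\Lambda^2)$ samples. This holds under any further constraints for which an oracle exists, and bi-monotonicity is not needed. Theorem 1 shows that this guarantee cannot be extended even to quadratic responses.

## 6 Future Work

Two questions remain. For $\alpha>1$, our matching algorithm samples uniformly, and we do not know whether the same exponent can be attained while adapting to each $\Lambda_i$. Also, the exact exponents are proved in the oracle model. Theorem 2 covers explicit decision classes but uses steep rewards, and it would be interesting to obtain the exponents for regular rewards from a standard complexity assumption.

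# Appendix

## A Proofs for Section 3: Lower Bounds for CPE-CS

### A.1 Proof of Lemma 1

We have $\psi'(x)=\gamma\alpha x(x^2+w^2)^{\alpha/2-1}$. So $|\psi'(x)|\le2\gamma|x|^{\alpha-1}\le2\gamma\le1/3$ for $0<|x|\le1$.

The function $\psi'$ is odd and non-decreasing. Also $\psi'(x)/x$ is non-increasing for $x>0$, so $\psi'$ is subadditive there. Hence

$$|\psi'(x)-\psi'(x')|\le2\psi'(|x-x'|)\le4\gamma|x-x'|^{\alpha-1}.$$

Up to signs and additive constants, the reward differences are $0$, $2x$ and $x\pm\psi(x)$. For the last type, take $g=(x\pm\psi(x))/(1-2\gamma)$. Its derivative lies in $[1,1+6\gamma]\subseteq[1,\kappa]$ and has Hölder constant at most $6\gamma\le\kappa$. This proves regularity.

By concavity of $u\mapsto u^{\alpha/2}$,

$$\frac{\gamma\alpha}2(x^2+w^2)^{\alpha/2-1}x^2\le\psi(x)\le\gamma w^{\alpha-2}x^2.$$

At $x=\varepsilon$, the upper bound equals $\rho\varepsilon/2$. The lower bound is at least $\frac\gamma3\max\{|x|,w\}^{\alpha-2}x^2$. It gives $\psi(x)\ge\lambda x^2$ for $|x|\le b$, and $\psi(x)\ge2\rho|x|$ for $|x|\ge w$. The latter implies $\psi(x)\ge2\rho(|x|-w)_+$ for all $x$. Averaging the two bounds finishes the proof. ∎

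### A.2 Proof of Theorem 1

Define $w_0$ by $w_0^\alpha=1728\,b^{2-\alpha}\ln(10Q)/(\gamma^2n)$. Then

$$1+\frac{m\Lambda^{2\alpha-2}}{\ln(10Q)}\le\Big(1+\frac{3456}{\gamma^2}\Big)\max\Big\{1,\frac b{w_0}\Big\}^\alpha.$$

So it suffices to prove a lower bound of $\Omega(n/\min\{w_0,b\}^2)$ samples. If $w_0\le b$, this is Lemma 2 with $w=w_0$.

Otherwise take $w=b$, the class $\mathcal Y_0$, and all means equal to $1/2$. This instance is $\Lambda$-stable. Abort the algorithm before it exceeds $n/(100b^2)$ samples. Some arm $i\le n$ is then played at most $1/(100b^2)$ times in expectation.

Changing the mean of this arm to $1/2+2b$ makes $e_i$ the unique optimum. The divergence per play is $-\frac12\ln(1-16b^2)\le16b^2$. By the chain rule and Pinsker's inequality, the two runs are within total variation $\sqrt{0.08}<0.3$. So the original run outputs $0$ with probability at most $0.4$, and finishes with probability at most $1/2$.

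Finally, $\psi(x)=\gamma x^2$ when $\alpha=2$. ∎

### A.3 Proof of Corollary 1

Take $\alpha=1$, $\gamma=1/6$ and $b=w=1/8$, so that $\varepsilon=1/96$ and $L=n/62208$. For $\varepsilon'\in(0,\varepsilon]$, let $f$ be the odd piecewise linear function through $(0,0)$, $(\varepsilon',\varepsilon)$, $(b,b)$ and $(1/2,1/2)$. Use the reward (2) with $x_i=f(\theta_i-1/2)$, and give arm $i\le n$ the mean $1/2+\varepsilon's_i$.

For the class $\mathcal Y_0$, all radii are at least $b-\varepsilon'>1/9$, so $\mathbf H_\Lambda\le81m$. At the true parameter we still have $x=\varepsilon s$. Steps 1, 2, 4 and 5 in the proof of Lemma 2 are therefore unchanged, and Step 3 holds with $\varepsilon'$ in place of $\varepsilon$. The budgets become $e^L/10$ calls and $c_1n/\varepsilon'^2$ samples. Choose $\varepsilon'$ so that the latter exceeds $N$. ∎

### A.4 Proof of Theorem 2

We reduce from the NP-complete problem of deciding whether a graph $(V,E)$ without isolated vertices has a cut of size at least $\nu$. Orient the edges arbitrarily. Use one arm per edge and one further arm, so that $m=|E|+1$.

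For $p\in\{0,1\}^V$, write $\nabla p=(p_u-p_v)_{(u,v)\in E}$. Its support is the cut defined by $p$. Let $f(u)$ be $2^m(u-1/2)$ clipped to $[-1,1]$, and set

$$\mathcal Y=\{0\}\cup\{(\nabla p,1):p\in\{0,1\}^V\},\qquad r(\theta;y)=\sum_{e\in E}y_ef(\theta_e)-(\nu-\tfrac12)y_m.$$

The reward of $(\nabla p,1)$ is affine in $p$. So the oracle sets each $p_v$ according to the sign of its coefficient and compares the result with $0$. This takes polynomial time.

Suppose every cut is smaller than $\nu$. Then every non-zero decision has negative reward at every $\theta$, so $\phi\equiv0$ and $\mathbf H_\Lambda=m$. Given fair coins as samples, the assumed algorithm outputs $0$ within a fixed polynomial time $t(m)$ with probability at least $0.8$.

Suppose instead that a maximum cut $p$ has size at least $\nu$. Take Bernoulli means $\theta_e^*=1/2+2^{-m}(\nabla p)_e$ and $\theta_m^*=1/2$. Then $(\nabla p,1)$ has positive reward. Any decision that is at least as good agrees with it on all edges of this cut. That decision has no other non-zero edge coordinate, because the cut is maximum. So $(\nabla p,1)$ is the unique optimum, and the algorithm outputs $0$ with probability at most $0.1$.

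Replacing its first $t(m)$ samples by fair coins changes the probability of outputting $0$ within time $t(m)$ by at most $t(m)2^{-m}=o(1)$. Running the algorithm on fair coins for $t(m)$ steps therefore decides the cut problem with bounded error. ∎

## B Proofs for Section 4: Matching Upper Bounds

### B.1 Proof of Theorem 3

Assume $\mathcal E$. By Lemma 3, after any total of $T$ samples, every arm satisfies

$$T_j\le1+2K^2\Lambda_j^{-2}\ln\frac{4T^3}{\tau\delta}.$$

The right side exceeds 2, so this also covers initialization. Summing gives $T\le m+2K^2\mathbf H_\Lambda\ln(4T^3/(\tau\delta))$. Since $\mathbf H_\Lambda\ge m$, the algorithm stops after $O(K^2\mathbf H_\Lambda\log(K\mathbf H_\Lambda/\delta))$ samples.

It remains to construct the probes. Given $(\theta,B)$, each probe queries a list of points of $J$ that equal $\theta$ outside $B$. It returns a witness if it finds one, and passes otherwise.

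To check validity, put $y=\phi(\theta)$. Suppose $y'=\phi(u_B,\theta_{-B})\ne y$ for some $u_B\in\prod_{i\in B}I_i$, and let $D=r(\cdot;y')-r(\cdot;y)$. By (1), it suffices to find a listed point at which $D$ is at least $D(u_B,\theta_{-B})$.

**(a)** Take $K=1$ and list a single point, chosen against $y$ as in CLUCB [2]. For $i\in B$, let $\bar y_i$ be the other value in $A_i$, or $y_i$ if there is no other. Choose $\theta_i'\in I_i$ to maximize the known one-variable function $r_i(\cdot,\bar y_i)-r_i(\cdot,y_i)$. This maximizes over $I_i$ every summand of $D$ with $i\in B$, whatever $y'$ is.

**(b)** Partition $B$ into at most $k=\lceil m/\ell\rceil$ blocks of size at most $\ell$, and take $K=2\kappa k$. Put $d_i=1$ if $\hat\theta_i\le1/2$, and $d_i=-1$ otherwise. Let $v_i$ be the endpoint of $I_i$ in direction $-d_i$.

For each block and each subset of it, list the point obtained from $(v_B,\theta_{-B})$ by adding $d_iK\,\mathrm{rad}_i$ to the coordinates in that subset. There are at most $k2^\ell$ such points. They lie in $J$, because step 1 ensures $K\,\mathrm{rad}_i\le1/2$.

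By regularity, $D=\sum_ic_ig_i+\text{const}$. Let $U=\{i\in B:c_id_i>0\}$. Moving from $u_i$ to $v_i$ does not decrease $D$ when $i\in B\setminus U$. When $i\in U$, it decreases $D$ by at most $2\kappa|c_i|\,\mathrm{rad}_i$.

Some block $P$ carries at least a $1/k$ fraction of $\sum_{i\in U}|c_i|\,\mathrm{rad}_i$. Since $g_i'\ge1$, moving the subset $P\cap U$ increases $D$ by at least

$$K\sum_{i\in P\cap U}|c_i|\,\mathrm{rad}_i\ge2\kappa\sum_{i\in U}|c_i|\,\mathrm{rad}_i.$$

This recovers the whole decrease, so the probe is valid. ∎

### B.2 Proof of Theorem 4

**Lemma 4.** Conditional on any candidate $\hat y\ne y^*$, each trial fails with probability at least $1/16$.

*Proof.* Write $D=r(\cdot;y^*)-r(\cdot;\hat y)=\sum_ic_ig_i+\text{const}$, so that $D(\theta^*)>0$. If all $c_i$ are zero, the oracle never returns $\hat y$, and we are done. Otherwise put

$$W=\max_P\sum_{G\subseteq P}\|c_G\|_2>0,$$

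where $P$ ranges over blocks and $G$ over groups. Then $\|c\|_2\le\sqrt k\,W$. Each block has $\|c_P\|_1\le\sqrt q\,W$, so $\|c\|_1\le k\sqrt q\,W$. By the mean value theorem,

$$|g_i(v)-g_i(u)-g_i'(u)(v-u)|\le\kappa|v-u|^\alpha.\tag{4}$$

*The estimate changes $D$ little.* The coordinates of $Z$ are independent and unbiased. Their standard deviations are at most $\sigma=h/(192\kappa k^{1/\alpha})$. Bounding the linear part by its standard deviation and the remainder by (4),

$$\mathbb E|D(Z)-D(\theta^*)|\le\kappa\sigma\|c\|_2+\kappa\sigma^\alpha\|c\|_1\le\kappa W\big(\sqrt k\,\sigma+k\sqrt q\,\sigma^\alpha\big)\le\frac{hW}{96}.$$

The last step uses $\sqrt k\le k^{1/\alpha}$ and $\sqrt q\le h^{1-\alpha}$. By Markov's inequality, with probability at least $15/16$,

$$D(Z)\ge D(\theta^*)-hW/6.\tag{5}$$

*A test point recovers the loss.* Fix $Z$ and a block $P$ attaining $W$. We claim that, with probability at least $1/8$, some test point either leaves $[0,1]^m$ or has $D\ge D(Z)+hW/6$.

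If $q=1$, one test point moves each arm of $P$ in the direction of the sign of $c_i$. If this point lies in the cube, it gains at least $hW$.

If $q>1$, put $a_i=c_ig_i'(Z_i)$ and

$$X=\sum_{G\subseteq P}\Big|\sum_{i\in G}a_i\xi_i\Big|,\qquad V=\sum_{G\subseteq P}\|a_G\|_2\ge W.$$

Khinchin's inequality, $\mathbb E|\sum_{i\in G}a_i\xi_i|\ge\|a_G\|_2/\sqrt2$ [15], gives $\mathbb EX\ge V/\sqrt2$. Minkowski's inequality gives $\mathbb EX^2\le V^2$. By the Paley–Zygmund inequality,

$$\Pr[X\ge W/3]\ge\Pr[X\ge\mathbb EX/2]\ge\frac{(\mathbb EX)^2}{4\,\mathbb EX^2}\ge\frac18.$$

On this event, choose $\zeta_G$ to be the sign of $\sum_{i\in G}a_i\xi_i$. If the resulting test point lies in the cube, then by (4) it gains at least

$$hX-\kappa h^\alpha\sqrt q\,W\ge hW/3-hW/6=hW/6.$$

Here we used $\sqrt q\le(6\kappa h^{\alpha-1})^{-1}$. This proves the claim.

The event in the claim and (5) hold together with probability at least $1/8-1/16$. Then some test point leaves the cube or has $D>0$. In either case the trial fails. ∎

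We now prove the theorem. The trials are independent given $\hat y$. So phase $t$ outputs a wrong decision with probability at most $(15/16)^{R_t}\le\delta/(4t^2)$. These probabilities sum to less than $\delta/2$, which proves $\delta$-correctness.

By the choice of $n_t$ and a union bound, with probability at least $1-\delta/2$, every estimate in every phase is within that phase's $h$ of $\theta^*$ in the infinity norm. Consider the first phase with $2h<\Lambda$, in which $h\ge\Lambda/4$. On a $\Lambda$-stable instance, all queries of this phase lie in the cube and return $y^*$. So the algorithm stops by then.

There are $O(\log(1/\Lambda))$ phases, each making at most $1+R_tk2^\ell$ calls. This gives the bound on calls. For the samples, $q\ge\frac12(6\kappa h^{\alpha-1})^{-2}$ implies $k\le1+72\kappa^2mh^{2\alpha-2}/\ell$. Hence

$$\frac{k^{2/\alpha}}{h^2}=O_\kappa\Big(\big(h^{-\alpha}+mh^{\alpha-2}/\ell\big)^{2/\alpha}\Big).$$

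The right side is non-increasing in $h$, so in every phase it is at most its value at $h=\Lambda/4$. Summing $m(R_t+1)n_t$ over the phases gives the stated bound.

For affine rewards we may take $g_i(u)=u$, and the left side of (4) vanishes. The restrictions on $q$ were used only to control that remainder. The same proof therefore applies with $q=m$ and $k=\ell=1$. ∎
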